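# Gaussian Evolving Mean Shift with Small Bandwidth: A Tight Bound on the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolving mean shift (EMS) moves, at each iteration, the data point that lowers a kernel energy most. Consider $N$ points of diameter at most $D$ and a Gaussian kernel with global bandwidth $h$, and put $\beta=D^2/h^2$. For $\beta\ge1$, Zhao, Yang, Tao and Liu bound the number of iterations that reduce the energy by a factor $\varepsilon$ by $O(N\beta^{-1}e^{2\beta}\ln(1/\varepsilon))$. We prove that the worst case is
$$\Theta\big(N\beta^{-1}e^{\beta}+N\ln(1/\varepsilon)\big)$$
whenever $N\ge N_0$, $\beta\ge C_0\ln N$ and $\varepsilon\le1/2$. All constants are absolute, and in particular independent of the dimension. Thus the exponent is halved and the cost of a small bandwidth is paid only once. For arbitrary $N$ and $\beta\ge1$ we obtain the same exponent with a larger polynomial factor. We also prove exponential convergence for Gaussian and broad Epanechnikov kernels whose bandwidths decrease adaptively above a floor, and for Epanechnikov and biweight kernels at every global bandwidth.

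## 1 Introduction

The EMS algorithm [1] clusters a dataset by greedy descent of a pairwise energy. Let $T(\varepsilon)$ be the number of iterations needed to bring the energy to at most $\varepsilon$ times its initial value. For a global bandwidth, the main theorem of [1] gives the bound
$$4N\,\frac{(1-e^{-\beta})\,e^{2\beta}}{\beta}\,\ln\frac1\varepsilon \tag{1}$$
for the Gaussian kernel, and $4N\ln(1/\varepsilon)$ for an Epanechnikov kernel much wider than the data. We know of no later improvement.

More is known about related algorithms. In Gaussian blurring mean shift, each sweep shrinks the diameter by a factor $1-e^{-\beta}/4$ [2], [3, Theorem 1]. That argument needs the extreme points to move, which a greedy rule does not guarantee. Yamasaki and Tanaka [3] obtain further rates for blurring mean shift through the Łojasiewicz inequality. Variants that move one random point cluster almost surely, but no iteration bound is given [4]. For flat weights and a random order, Berenbrink et al. [5] show that $O(N^5+N^3h^2/\delta^2)$ expected updates bring all interacting pairs within distance $\delta$.

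Gaussian attraction is also known to be slow. For the self-attention flow on the sphere, Geshkovski et al. [6] prove that separated clusters survive for an exponentially long time. For well-prepared data and a modified flow, they also show that the energy follows a staircase. An upper bound for EMS has to control every stair, for arbitrary data, including collisions that split or relocate clusters.

This paper makes four contributions.

First, we separate the bandwidth from the accuracy. The coefficient of $\ln(1/\varepsilon)$ in Eq. 1 can be replaced by $N-1$, at an additive cost linear in $N$. This also holds for other kernels whose weights are positive over the data and Lipschitz at zero, and for adaptive bandwidths with a positive floor (Theorem 1).

Second, we show that with a global bandwidth, and for the kernels listed in section 3.3, EMS can be slow only when its energy is nearly an integer. For Epanechnikov and biweight kernels this gives exponential convergence even when several clusters remain (Theorem 2).

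Third, and this is the main result, we bound the additive cost for the Gaussian kernel with global bandwidth by $O(Ne^\beta/\beta)$ when $\beta\ge C_0\ln N$ (Theorem 3). For large $N$, the condition covers every bandwidth $h\le DN^{-\alpha}$ with fixed $\alpha>0$.

Lastly, we construct datasets showing that both terms are necessary for large $N$ and $\beta$ (Theorems 4 and 5).

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize.

## 2 Energy Function

Let $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$, have bandwidths $h_1,\dots,h_N$, and write $r_{ij}=|x_i-x_j|$. The profile $k:[0,\infty)\to[0,1]$ is convex and nonincreasing, with $k(0)=1$. Let $g$ be minus its right derivative, and scale the bandwidth so that $g(0)=1$. The Gaussian, Epanechnikov and biweight profiles are then $e^{-u}$, $(1-u)_+$ and $(1-u/2)_+^2$.

The energy is
$$E=\frac12\sum_{i}\sum_{j\ne i}h_i^2\Big(1-k\big(r_{ij}^2/h_i^2\big)\Big). \tag{2}$$
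Up to a constant factor, this is the energy of [1] with shrinking factor $f(h)=h^2$. For a global bandwidth the choice of $f$ is immaterial. In that case we always rescale to $h=1$, so that $E=\sum_{i<j}(1-k(r_{ij}^2))$ and $\beta=D^2$.

Define the weights, total weights and forces by
$$w_{ij}=\tfrac12\big(g(r_{ij}^2/h_i^2)+g(r_{ij}^2/h_j^2)\big),\qquad S_i=\sum_{j\ne i}w_{ij},\qquad F_i=\sum_{j\ne i}w_{ij}(x_j-x_i).$$
The EMS vector of $x_i$ is $F_i/S_i$. We call $G=\max_i|F_i|^2/S_i$ the *gain*. Both quotients are read as zero when $S_i=0$.

## 3 Convergence Rate of the EMS Algorithm

**Algorithm 1** One EMS iteration [1]

- Choose a point whose move along its EMS vector lowers $E$ most, breaking ties arbitrarily.
- Replace this point $x_i$ by $x_i'=x_i+F_i/S_i$.
- In the adaptive version, keep or decrease $h_i$.

All results also hold if the chosen point maximizes $|F_i|^2/S_i$ instead. We write $E_t$, $G_t$ and $D_t$ for the energy, gain and diameter after $t$ iterations, and $\Delta_t=E_t-E_{t+1}$. We assume $D_0\le D$ and $0<\varepsilon<1$.

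### 3.1 Point Selection and Energy Reduction

As in [1, Theorem 1], convexity of $k$ shows that moving $x_i$ changes $E$ by at most
$$\sum_{j\ne i}w_{ij}\big(|x_i'-x_j|^2-|x_i-x_j|^2\big)=-|F_i|^2/S_i .$$
Decreasing a bandwidth cannot raise $E$, because $(1-k(u))/u$ is nonincreasing. Hence
$$\Delta_t\ge G_t,\qquad \Delta_t\ge S_i|x_i'-x_i|^2, \tag{3}$$
where $x_i$ is the moved point. Also, $x_i'$ is a convex combination of data points. So **a convex set that contains the data at one time contains them at all later times**.

The next lemma collects our lower bounds on the gain. Part (a) extends the bound on the longest edge in [5, Corollary 1] to all weighted edges at a point. The second inequality in (b) uses the projection argument of [1].

**Lemma 1** *(a) For every $i$, $\sum_{j\ne i}w_{ij}r_{ij}\le N^{3/2}\sqrt G$.*

*(b) If all weights at time $t$ are at least $\gamma$, then $G_t\ge\gamma^2E_t/(N-1)$ and $G_t\ge\gamma^2ND_t^2/4$.*

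*Proof.* We have $|F_l|\le\sqrt{(N-1)G}$ for every $l$. Since the weights are symmetric, any vectors $v_1,\dots,v_N$ satisfy
$$\sum_{j<l}w_{jl}(x_j-x_l)\cdot(v_j-v_l)=-\sum_lF_l\cdot v_l. \tag{4}$$

For (a), take $v_l=(x_l-x_i)/r_{il}$, with $v_l=0$ if $x_l=x_i$. These are subgradients of the convex function $|x-x_i|$, so every term on the left of Eq. 4 is nonnegative. The terms involving $i$ sum to $\sum_jw_{ij}r_{ij}$, and the right side is at most $N^{3/2}\sqrt G$.

For (b), let $\bar x$ be the centroid and $Q=\sum_{j<l}r_{jl}^2=N\sum_l|x_l-\bar x|^2$. Taking $v_l=x_l-\bar x$ gives $\gamma Q\le\sqrt{(N-1)GQ}$. Since $1-k(u)\le u$, we have $E\le Q$, and the first inequality follows.

Next, let $x_p,x_q$ realize the diameter, and let $v$ be the unit vector from $x_p$ to $x_q$. The numbers $(x_j-x_p)\cdot v$ and $(x_q-x_j)\cdot v$ are nonnegative and sum to $D_t$. Thus $(F_p-F_q)\cdot v\ge\gamma ND_t$. One of the two forces therefore has length at least $\gamma ND_t/2$, which gives the second inequality. ∎

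### 3.2 Broad Kernels with Adaptive Bandwidth

**Theorem 1** *Suppose that all bandwidths are nonincreasing and remain at least $h>0$. Put $\gamma(r)=g(r^2/h^2)$, and assume that $\gamma(D)>0$ and*
$$B=\sup_{0<r\le D}\frac{\gamma(r)^{-2}-1}{r^2}<\infty .$$
*Then $T(\varepsilon)\le1+(N-1)\ln(1/\varepsilon)+4BE_0/N$.*

*Proof.* Suppose $E_\tau>\varepsilon E_0$, let $t<\tau$, and put $\gamma_t=\gamma(D_t)$. Lemma 1(b) and Eq. 3 give
$$\gamma_t^2\le(N-1)\frac{\Delta_t}{E_t}\le(N-1)\ln\frac{E_t}{E_{t+1}},\qquad 1-\gamma_t^2\le B\gamma_t^2D_t^2\le\frac{4B\Delta_t}{N}.$$
Adding these and summing over $t<\tau$ gives $\tau\le(N-1)\ln(1/\varepsilon)+4BE_0/N$. ∎

Since $E_0\le N^2D^2/2$, the last term is linear in $N$. It vanishes for the Epanechnikov kernel with $D<h$. For the Gaussian kernel with global bandwidth $1$, the theorem gives
$$T(\varepsilon)\le1+(N-1)\ln\frac1\varepsilon+2N\,\frac{(1-e^{-D^2})(e^{2D^2}-1)}{D^2}. \tag{5}$$

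### 3.3 Energy Levels and Truncated Kernels

From now on the bandwidth is global and equal to $1$. Eq. 5 allows for the whole energy being spent at the smallest gain. However, a small gain is possible only in short ranges of energy. The following theorem quantifies the fact that, at a stationary configuration, any two points either coincide or do not interact [3].

**Theorem 2** *Let $p\in\{1,2\}$, and suppose that*
$$\min\{k(r^2),\,1-k(r^2)\}\le c_0\big(r\,g(r^2)\big)^p\quad\text{for all }r\ge0. \tag{6}$$
*Then $\operatorname{dist}(E,\mathbb Z)\le\frac12c_0N(N^3G)^{p/2}$, and for every $\delta>0$,*
$$\#\{t:\delta\le G_t<4\delta\}\le N^2\Big(1+\frac{c_0N(4N^3\delta)^{p/2}}{\delta}\Big). \tag{7}$$
*If $p=2$, then $E_t$ tends to an integer $E_\infty$. Once $E_t-E_\infty\le1/2$, each iteration multiplies this difference by at most $1-2/(c_0N^4)$.*

*Proof.* Round each term $1-k(r_{ij}^2)$ to the nearer of $0$ and $1$. The total error is at most $\frac12c_0\sum_i(\sum_jw_{ij}r_{ij})^p$, so Lemma 1(a) gives the first claim.

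By Eq. 3, the energies at the times counted in Eq. 7 differ pairwise by at least $\delta$. They lie in at most $N^2$ intervals, each of length $c_0N(4N^3\delta)^{p/2}$. This proves Eq. 7.

Finally, $G_t\to0$ by Eq. 3, so $E_\infty$ is an integer. If $p=2$ and $E_t-E_\infty\le1/2$, the first claim gives $E_t-E_\infty\le\frac12c_0N^4\Delta_t$. ∎

Eq. 6 holds with $(p,c_0)=(2,1)$ for the Epanechnikov kernel, $(2,4)$ for the biweight kernel, and $(1,2)$ for the Gaussian kernel. In each case, bound $1-k$ when $r<1$ and $k$ when $r\ge1$.

### 3.4 The Gaussian Kernel

**Theorem 3** *There are absolute constants $C,C_0$ such that EMS with the Gaussian kernel and global bandwidth $1$ satisfies the following in every dimension.*

*(a) If $D\ge1$, then $T(\varepsilon)\le(N-1)\ln(1/\varepsilon)+CN^4e^{D^2}/D$.*

*(b) If $D^2\ge C_0\ln N$, then*
$$T(\varepsilon)\le(N-1)\ln\frac1\varepsilon+CN\,\frac{e^{D^2}}{D^2}.$$

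Part (a) follows from Theorem 2. For (b), we show that at the slowest iterations the data form tight groups near the vertices of one nearly regular simplex. Mass may pass between vertices during faster iterations, and we do not follow those collisions. Instead we charge energy for every arrival at a vertex.

*Proof.* Put $\kappa=e^{D^2}$ and $\sigma=\sqrt N D/(2\kappa)$. Let $t_*$ be the first time with $D_t\le1$. Applying Eq. 5 from time $t_*$ gives
$$T(\varepsilon)\le t_*+(N-1)\ln(1/\varepsilon)+CN,$$
so it suffices to bound $t_*$.

The function $re^{-r^2}$ decreases for $r\ge1$. Lemma 1(b) therefore gives $\sqrt{G_t}\ge\sigma$ for $t<t_*$, and in particular $t_*$ is finite. Partition these times into the levels
$$\mathcal T_\Lambda=\{t<t_*:\Lambda\sigma\le\sqrt{G_t}<2\Lambda\sigma\},\qquad\Lambda=1,2,4,\dots$$
Since $G_t\le E_0\le N^2$, at most $C(D^2+\ln N)$ levels are nonempty. Eq. 7 gives
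$$|\mathcal T_\Lambda|\le N^2+\frac{8N^4\kappa}{D\Lambda}. \tag{8}$$
Summing over $\Lambda$ proves (a).

Now assume $D^2\ge C_0\ln N$. By taking $C_0$ large, we make $D$ as large, and $\ln(ND)/D^2$ as small, as we wish. By Eq. 8, the levels with $\Lambda>N^3D$ contribute at most $CN\kappa/D^2$ iterations in total.

Fix a nonempty level $\mathcal T=\mathcal T_\Lambda$ with $\Lambda\le N^3D$, and put
$$\eta=6N^{3/2}\Lambda\sigma,\qquad L=\ln(25\Lambda^2),\qquad s=3L/D,\qquad R=6s+19 .$$
We have $L>3$, and $L/D^2$ is as small as we wish. Since $s^2=9L\cdot(L/D^2)$, we may assume
$$\eta\le\kappa^{-0.99},\qquad s\le D/100,\qquad e^{22R^2}\le C\Lambda^{1/10}. \tag{9}$$

**Step 1: The data form few, distant groups.** Let $t\in\mathcal T$. Lemma 1(a) gives $r_{ij}e^{-r_{ij}^2}\le\eta/3$ for every pair. If $r_{ij}\le1$, then $r_{ij}\le\eta$. Otherwise $w_{ij}\le\eta$, and so $r_{ij}^2\ge0.99D^2$.

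The data therefore split into *groups* of diameter at most $\eta$. There are at least two groups, because $D_t>1$. Squared distances between two given groups vary by at most $4D\eta$, so the weights between them agree within a factor $2$.

We will use the following consequence of the law of cosines. If $x,y,y'$ are data points and neither $y$ nor $y'$ is in the group of $x$, then
$$(y'-x)\cdot\frac{y-x}{|y-x|}\ge\frac{2(0.99D^2)-D^2}{2D}=0.49D. \tag{10}$$

Let group $a$ have $n_a$ points, and put $I_a=\sum_{i\in a,\,j\notin a}w_{ij}$. By Eq. 10, some unit vector has inner product at least $0.48D$ with every $x_j-x_i$, where $i\in a$ and $j\notin a$. Forces inside the group cancel in $\sum_{i\in a}F_i$, and $S_i\le n_a-1+N\eta\le n_a$ for $i\in a$. Hence $0.48DI_a\le n_a^{3/2}\sqrt{G_t}$, which gives
$$I_a\le\frac{5\Lambda\sigma n_a^{3/2}}{D}=\frac{5\Lambda\sqrt N\,n_a^{3/2}}{2\kappa}. \tag{11}$$

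Every weight is at least $1/\kappa$, so $I_a\ge n_a(N-n_a)/\kappa$. For $n_a\le N/2$, comparison with Eq. 11 gives $n_a\ge N/(25\Lambda^2)$. This is also true for $n_a>N/2$. Thus there are at most $25\Lambda^2$ groups.

If $i\in a$, $j\in b\ne a$ and $n_a\le n_b$, then
$$w_{ij}\le\frac{2I_a}{n_an_b}\le\frac{5\Lambda}{\kappa}\sqrt{\frac N{n_b}}\le\frac{25\Lambda^2}{\kappa}.$$
So points in different groups satisfy
$$r_{ij}^2\ge D^2-L. \tag{12}$$

**Step 2: Groups stay near fixed sites.** Let $t_0=\min\mathcal T$. Choose one point from each group at time $t_0$, and call their positions $z_1,\dots,z_m$ the *sites*. Here $2\le m\le25\Lambda^2$.

Let $x$ be a data point at a time $t\in\mathcal T$, and let $y$ be a point of another group at that time. The convex hulls are nested, so $x$ is within $\eta$ of a convex combination $\tilde x=\sum_a\alpha_az_a$. Eq. 12 gives $|\tilde x-y|^2\ge D^2-L-1$. On the other hand,
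$$D^2\ge\sum_a\alpha_a|z_a-y|^2=|\tilde x-y|^2+\frac12\sum_{a,b}\alpha_a\alpha_b|z_a-z_b|^2 .$$
It follows that
$$1-\max_a\alpha_a\le1-\sum_a\alpha_a^2\le\frac{2(L+1)}{0.99D^2}\le\frac{2.7L}{D^2}.$$
Thus $x$ is within $2.7L/D+\eta\le s$ of a site.

Each group at time $t$ therefore lies within $s$ of exactly one site, and different groups have different sites. Let $n_a(t)$ be the size of the group at site $a$, or zero if there is none. If the group exists, let $z_a(t)$ be one of its points, with $z_a(t_0)=z_a$.

Let $v_a$ be the unit vector from $z_a$ toward some other site, and define the *depth* $\ell_a(y)=(y-z_a)\cdot v_a$. At times in $\mathcal T$, the group at site $a$ has depth at most $s$. By Eq. 10, all other groups have depth at least $0.49D-s$. Half-spaces are convex, so a site that is empty at one time in $\mathcal T$ is empty at all later times in $\mathcal T$.

If $t\in\mathcal T$ and $n_a(t)>0$, then every data point $y$ at time $t$ satisfies
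$$|y-z_a(t)|\le3\big(\ell_a(y)-\ell_a(z_a(t))\big)+4\eta. \tag{13}$$
For $y$ in the same group this follows from $|y-z_a(t)|\le\eta$. For any other $y$, the right side exceeds $D$. Eq. 13 defines a convex set of points $y$, so it also holds for all data points at all later times.

Take $t=t_0$ in Eq. 13. From time $t_0$ on, every data point with $\ell_a\le s+3$ lies within $R/2$ of $z_a$. The balls of radius $R/2$ around different sites are disjoint.

**Step 3: Arriving at a site costs energy.** For every $t\ge t_0$, let $\nu_a(t)$ count the points with $\ell_a\le s+2$. Then $\nu_a=n_a$ on $\mathcal T$, and one iteration changes $\nu_a$ by at most one.

Suppose that $\nu_a(t)=n\ge1$ and $\nu_a(t+1)=n+1$, and that $n_a(t')>0$ for some $t'\in\mathcal T$ with $t'>t$. We claim that
$$\Delta_t\ge\tfrac12e^{-22R^2}n^{3/2}N^{-1/2}. \tag{14}$$
Let $x_i$ be the moved point, so that $\ell_a(x_i)>s+2\ge\ell_a(x_i')$.

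*Case 1: $|x_i'-x_i|\ge1$.* Eq. 3 gives $\Delta_t\ge S_i$. Also,
$$\Delta_t=\sum_{j\ne i}e^{-|x_i'-x_j|^2}-S_i\ge ne^{-R^2}-S_i .$$
Adding the two bounds gives $\Delta_t\ge ne^{-R^2}/2$, which implies Eq. 14.

*Case 2: $|x_i'-x_i|<1$.* Now $\ell_a(x_i)\le s+3$ and $\ell_a(x_i')\ge s+1$. Let $x_q$ have the least depth at time $t$. The current convex hull contains $z_a(t')$, so $\ell_a(x_q)\le s$, and hence $r_{iq}\le R$.

Put $u_j=\ell_a(x_j)-\ell_a(x_q)\ge0$. Since $x_i'$ is the weighted mean of the other points,
$$\sum_{j\ne i}w_{ij}u_j=S_i\big(\ell_a(x_i')-\ell_a(x_q)\big)\ge S_i\ge ne^{-R^2}.$$
We have $u_j\le r_{qj}\le r_{ij}+R$ and $(r+R)^2\le\frac98r^2+9R^2$. These give
$$w_{ij}^{1/2}u_j\le2R,\qquad w_{qj}\ge e^{-9R^2}w_{ij}^{9/8}.$$
By Hölder's inequality,
$$\sum_{j\ne i}w_{ij}u_j\le\Big(\sum_{j\ne i}w_{ij}^{9/8}u_j\Big)^{4/5}\Big(\sum_{j\ne i}w_{ij}^{1/2}u_j\Big)^{1/5}.$$
Therefore $P=F_q\cdot v_a=\sum_jw_{qj}u_j$ satisfies
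$$P\ge e^{-9R^2}\,\frac{(ne^{-R^2})^{5/4}}{(2RN)^{1/4}}\ge P_0,\qquad\text{where } P_0=e^{-11R^2}n^{5/4}N^{-1/4}\le n .$$
Points not counted by $\nu_a(t)$ have $u_j\ge1$, so $S_q\le n+P$. The greedy rule now gives
$$\Delta_t\ge\frac{|F_q|^2}{S_q}\ge\frac{P^2}{n+P}\ge\frac{P_0^2}{2n},$$
which is Eq. 14.

**Step 4: Few sites ever hold many points.** Put $\bar n_a=\max_{t\in\mathcal T}n_a(t)$. For each integer $n$ with $n_a(t_0)\le n<\bar n_a$, some iteration raises $\nu_a$ from $n$ to $n+1$ before a time in $\mathcal T$ at which the maximum is attained. Different pairs $(a,n)$ give different iterations. The total energy reduction is at most $N^2$, so Eqs. 9 and 14 give
$$\sum_a\big(\bar n_a^{5/2}-n_a(t_0)^{5/2}\big)\le C\Lambda^{1/10}N^{5/2}.$$
We also have $\sum_an_a(t_0)^{5/2}\le N^{5/2}$ and $m\le25\Lambda^2$. Hölder's inequality yields
$$\sum_a\bar n_a^{3/2}\le m^{2/5}\Big(\sum_a\bar n_a^{5/2}\Big)^{3/5}\le C\Lambda^{9/10}N^{3/2}. \tag{15}$$

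List the elements of $\mathcal T$ in order, and cut the list into maximal *runs* on which the vector $(n_a(t))_a$ is constant. Between two consecutive runs some $n_a$ increases. It increases from a positive value, because empty sites stay empty. By Eq. 14, the number $J$ of runs satisfies
$$J\le C\Lambda^{1/10}N^{5/2}. \tag{16}$$

**Step 5: Counting the iterations.** Consider a run with first time $t$, last time $t'$ and group sizes $n_a$. For occupied sites, put $K_{ab}(t)=e^{-|z_a(t)-z_b(t)|^2}$ and $\rho_a=|z_a(t')-z_a(t)|$. For empty sites, put $\rho_a=0$.

A pair inside one group has energy at most $\eta^2$. The weight of a pair from groups $a\ne b$ differs from $K_{ab}$ by at most $4D\eta^2$. Thus, at both $t$ and $t'$,
$$\Big|E-\sum_{a<b}n_an_b(1-K_{ab})\Big|\le CN^2D\eta^2 .$$
The inequality $1-e^{-u}\le u$ gives $K_{ab}(t')-K_{ab}(t)\le2DK_{ab}(t')(\rho_a+\rho_b)$. Moreover, $\sum_{b\ne a}n_an_bK_{ab}(t')\le2I_a(t')$. Eq. 11 now gives
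$$E_t-E_{t'}\le20\Lambda\sigma\sum_a\bar n_a^{3/2}\rho_a+CN^2D\eta^2 .$$
Every element of the run lowers the energy by at least $\Lambda^2\sigma^2$, and $\eta^2=36N^3\Lambda^2\sigma^2$. So the number of elements of the run is at most
$$\frac{20}{\Lambda\sigma}\sum_a\bar n_a^{3/2}\rho_a+CN^5D. \tag{17}$$

Fix a site $a$, and list the first and last times of the runs in which it is occupied. Apply Eq. 13 to each consecutive pair of times in this list. The depths telescope, so the sum of $\rho_a$ over all runs is at most $3s+8J\eta$. By Eqs. 9 and 16, this is at most $4s$.

Summing Eq. 17 over the runs and using Eqs. 15 and 16, we obtain
$$|\mathcal T_\Lambda|\le\frac{Cs\Lambda^{9/10}N^{3/2}}{\Lambda\sigma}+CJN^5D\le C\,\frac{\ln(25\Lambda^2)}{\Lambda^{1/10}}\cdot\frac{N\kappa}{D^2}+C(ND)^8 .$$
The first term sums to at most $CN\kappa/D^2$ over $\Lambda=1,2,4,\dots$. The second occurs for at most $CD^2$ levels, and its total is at most $\kappa/D^2$ when $C_0$ is large. Hence $t_*\le CN\kappa/D^2$, which proves (b). ∎

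## 4 Worst-Case Datasets

### 4.1 Two Distant Clusters

The first dataset is a discrete instance of the metastability studied in [6]. The additional point is the factor $N$, which no choice of the moved points can avoid.

**Theorem 4** *Let $N\ge4$, and let $D$ exceed a suitable absolute constant. On the real line, place $\lfloor N/2\rfloor$ points at $0$ and the rest at $D$. With the Gaussian kernel and global bandwidth $1$, every order of EMS moves has $T(1/2)\ge cNe^{D^2}/D^2$.*

*Proof.* Call the distance of a point from its initial position its displacement. While all displacements are at most $1/D$, weights inside a cluster lie in $[1/2,1]$, and weights between the clusters are at most $e^4/\kappa$. Each cluster size $n$ satisfies $n-1\ge N/5$. The new displacement of a moved point is then at most the weighted mean displacement of the other points in its cluster, plus $\omega=10e^4D/\kappa$.

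Divide time into blocks of $\lceil N/20\rceil$ iterations. Suppose that all displacements are at most $y$ at the start of a block, where $y+2\omega\le1/D$. Before any move in the block, at most $(n-1)/4$ points have moved in that block. They carry at most half the weight in the mean above. By induction, every new displacement in the block is at most $y+\frac12(2\omega)+\omega=y+2\omega$.

All displacements therefore remain at most $1/D$ for $\lfloor1/(2\omega D)\rfloor\ge c\kappa/D^2$ blocks. During this time every pair from different clusters has energy above $1/2$, so $E_t>E_0/2$. ∎

### 4.2 A Logarithmic Spiral

The second dataset makes the greedy rule visit the points cyclically. Stich, Raj and Jaggi [7] used a real geometric progression for the same purpose in steepest coordinate descent. Here the ratio is complex.

**Theorem 5** *There is an absolute constant $N_0$ with the following property. For $N\ge N_0$, $D>0$ and $0<\varepsilon<1$, and for the Gaussian or Epanechnikov kernel with global bandwidth $1$, some planar dataset of diameter at most $D$ has*
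$$T(\varepsilon)\ge\frac{N-1}{4.2}\ln\frac1\varepsilon .$$

*Proof.* Put $n=N-1$ and identify the plane with $\mathbb C$. The equation $e^\zeta=1+\zeta$ has a root $\zeta\approx2.0888+7.4615i$, which is $-1-W(-1/e)$ for a nonreal branch of the Lambert function. The functions $\frac1n\sum_{j=1}^ne^{zj/n}$ converge locally uniformly to $(e^z-1)/z$. By Hurwitz's theorem, there are $\zeta_n\to\zeta$ with
$$\frac1n\sum_{j=1}^ne^{\zeta_nj/n}=1. \tag{18}$$
Write $\xi=\operatorname{Re}\zeta_n$. For large $n$ we have $2.08<\xi<2.09$, $|\zeta_n|<7.8$ and $|e^{\zeta_n}-1|>7.7$.

Take the points $y_j=e^{\zeta_nj/n}$ for $0\le j\le n$. By Eq. 18 their centroid is $y_0=1$. For $0\le u\le0.9$, we have $|e^{\zeta_nu}-1|\le e^{1.881}+1<7.7$. For $0.9\le u\le1$,
$$\frac{d}{du}|e^{\zeta_nu}-1|^2\ge2e^{\xi u}\big(\xi e^{\xi u}-|\zeta_n|\big)>0 .$$
So $y_n$ is the unique point farthest from the centroid.

Multiply the dataset by a small $\theta>0$. For the Epanechnikov kernel, all weights are then $1$, and moving $x_i$ lowers the energy by exactly $N^2|x_i-\bar x|^2/n$. EMS therefore selects $\theta y_n$, and by Eq. 18 moves it to $\theta e^{-\zeta_n/n}$. The new dataset is the old one multiplied by $e^{-\zeta_n/n}$. By induction, $E_t/E_0=e^{-2\xi t/n}$, which exceeds $\varepsilon$ for all $t\le n\ln(1/\varepsilon)/4.2$.

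For the Gaussian kernel, let $\theta\to0$. Positions divided by $\theta$, and energies and reductions divided by $\theta^2$, converge to their Epanechnikov counterparts. This follows by induction over the finitely many iterations in question, since each selection above is strict. So the same bound holds for small $\theta$. ∎

Theorems 3(b), 4 and 5 together give the result stated in the abstract.

**Corollary 1** *For the Gaussian kernel with global bandwidth $h$, let $N\ge N_0$, $\beta=D^2/h^2\ge C_0\ln N$ and $\varepsilon\le1/2$. In every dimension $d\ge2$, the largest value of $T(\varepsilon)$ over datasets of $N$ points with diameter at most $D$ is*
$$\Theta\big(Ne^\beta/\beta+N\ln(1/\varepsilon)\big),$$
*with absolute constants.*

## 5 Conclusions

For large $N$ and $\beta\ge C_0\ln N$, the worst-case number of Gaussian EMS iterations is now known up to absolute constants. It consists of a delay of order $Ne^\beta/\beta$ and an exponential decay whose rate does not depend on the bandwidth. For large $N$, bounded $\beta$ and $\varepsilon\le1/2$, Eq. 5 and Theorem 5 also match, at order $N\ln(1/\varepsilon)$.

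Three questions remain open. When $\beta$ is large but below $C_0\ln N$, the bounds in Eq. 5 and Theorem 3(a) do not match Theorem 4. For large $N$, the asymptotic coefficient of $(N-1)\ln(1/\varepsilon)$ is located only between $1/4.2$ and $1$. Finally, Theorem 1 needs a positive floor on the bandwidths, which the update rule of [1] does not itself impose.
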